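# On the Number of Labels Needed to Tune Temperature Scaling for Class-Conditional Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction (CP) equips a classifier with label sets that have a prescribed coverage on average, but not within each class. Temperature scaling (TS) has been observed to trade the size of these sets against their class-conditional coverage, and it has been proposed to tune the temperature on a few labels per class. We determine how many labels this takes.

For $C$ classes with known frequencies and $n\le C^2$ i.i.d. labeled samples, we give a distribution-free estimator of the class-coverage gap along a whole grid of temperatures. Its error is of order $\gamma$ when $n=C^{1-\gamma}$, of order $\ln\ln C/\ln C$ when $n$ is proportional to $C$, and of order $\sqrt{C/(n\ln C)}$ when $n\ge C\ln C$. The best temperature on the grid can therefore be matched asymptotically while almost every class has no label. In contrast, minimizing the empirical gap is inconsistent at every fixed number of labels per class.

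For balanced classes and a fixed grid, these rates are minimax optimal for choosing the temperature. They remain optimal when the joint law of the sorted logits and the true label's logit is prescribed, subject to a nondegeneracy condition, so perfect confidence calibration does not improve them. For Adaptive Prediction Sets, we find the exact limiting worst-case regret between the thresholds $n=C^{1/2},C^{2/3},C^{3/4},\dots$. In this range, no method with sets of size $o(C)$ can always match the average gap of the best temperature.

## 1. Introduction

Classifiers are often used to choose among thousands of labels, and their users need to know which labels remain plausible for a given input. *Conformal Prediction* (CP) supplies a set of labels that contains the correct one with a chosen probability (Vovk et al., 2005). This probability is an average over the classes, and some classes may be covered far less often than others. The classical remedy, Mondrian CP (Vovk, 2012), fits one threshold per class and therefore needs labeled data from every class.

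Dabah and Tirer (2025) found another route. They showed empirically that *Temperature Scaling* (TS), normally used to calibrate confidence, controls a trade-off between the set size and the class-conditional coverage of adaptive CP methods. They recommend plotting both quantities against the temperature on a small labeled set and picking the preferred point. On ImageNet, with about five labels per class for this purpose, the resulting method outperformed Mondrian CP.

Their theory concerns set size, and they leave conditional coverage for future work. In particular, it is not known how much data the recommendation requires. There is only one parameter to fit, which suggests that little is needed. Yet the objective depends on the coverage of every class, and five labels say little about any one of them.

In this work, we answer this question. We measure a tuning procedure by its *regret*, the amount by which its class-coverage gap exceeds that of the best temperature on the grid. Our contributions are as follows:

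- We show that selecting the temperature by the empirical gap can have non-vanishing regret at any fixed number of labels per class.
- For known class frequencies, we construct a distribution-free estimator of the entire gap curve. It is consistent with $C^{1-o(1)}$ labels, and it certifies the gap of the selected rule.
- For balanced classes and a fixed grid, we prove a matching lower bound at every sample size up to $C^2$. It holds for every nondegenerate law of the sorted logits and the true label's logit, including perfectly confidence-calibrated ones.
- For Adaptive Prediction Sets, we compute the exact limiting worst-case regret when $C^{1-1/k}\ll n\ll C^{1-1/(k+1)}$. For the average gap, a loss of order $1/k$ persists for every method whose sets have size $o(C)$, whether or not it uses TS.

## 2. Background and Related Work

We consider a pair $(X,Y)$ with $Y\in[C]=\{1,\dots,C\}$ and class frequencies $p_y=\mathbb P(Y=y)$. The classes are *balanced* if $p_y=1/C$ for all $y$. A fixed classifier maps $X$ to a logits vector $\mathbf z$. To keep examples short, we allow wrong labels to have logit $-\infty$. Throughout, $\alpha\in(0,1/2)$ is the target miscoverage, and $c,K$ denote positive absolute constants that may change from line to line.

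### 2.1. Temperature Scaling and Conformal Prediction

TS replaces the softmax output by $\hat{\boldsymbol\pi}_T=\mathrm{softmax}(\mathbf z/T)$ (Guo et al., 2017). A CP method returns the labels whose score is at most a threshold $q$. Randomized *Adaptive Prediction Sets* (APS) (Romano et al., 2020) give the label of rank $r$ the score
$$\hat\pi_{T,(1)}+\dots+\hat\pi_{T,(r-1)}+U\hat\pi_{T,(r)},$$
where the entries are sorted in decreasing order and $U$ is an independent uniform variable on $[0,1]$. Ties in rank are broken at random. RAPS (Angelopoulos et al., 2021) adds a penalty on the rank, and LAC (Sadinle et al., 2019) uses the score $1-\hat\pi_{T,y}$.

The effect of $T$ on set size is studied by Dabah and Tirer (2025) and by Xi et al. (2024). Mattei and Loureiro (2026) give general properties of TS.

### 2.2. Class-Conditional Coverage with Few Labels

Mondrian CP places any class with fewer than $1/\alpha-1$ samples in every prediction set. Ding et al. (2023) pool similar classes and guarantee coverage per cluster. Bhattacharyya et al. (2026) guarantee weighted averages of the class coverages, whereas we study their spread. Han et al. (2026) study the labels needed to fit classwise thresholds under distribution shift. Lee and Barber (2021) use repeated feature values for distribution-free inference on a conditional mean, with a threshold at the square root of the support size. The first of our thresholds has the same origin.

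Our tools come from the estimation of nonsmooth functionals. Polynomial approximation and its dual, moment matching, were developed by Lepski et al. (1999), Cai and Low (2011), Valiant and Valiant (2011), Wu and Yang (2016) and Jiao et al. (2018). Lower bounds based on the absence of $(k+1)$-fold collisions appear in Raskhodnikova et al. (2009).

The closest statistical problem is to recover the distribution of the biases of many coins (Tian et al., 2017; Vinayak et al., 2019). Our rate for $n\ge C\ln C$ has the same form as the estimation rates of Jiao et al. and Vinayak et al. The rate $\ln\ln C/\ln C$ is known for estimating a bounded Poisson mixing distribution (Miao et al., 2024).

These works do not treat selection among conformal rules. In that problem all candidates are functions of the same logits, so hardness of estimation does not by itself imply hardness of selection. We prove the latter for each nondegenerate law of the sorted logits, find the exact worst-case constant, and extend the barrier to arbitrary set-valued methods.

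## 3. The Problem of Tuning TS for CP Methods

In this section, we formalize the tuning problem. We then show that neither the sorted logits nor the empirical gap suffices to solve it. *Proofs of all statements are in Appendix A.*

### 3.1. Setup

**Candidates.** We are given $J\ge2$ set-valued rules $\mathcal C_1,\dots,\mathcal C_J$, for example APS at temperatures $T_1,\dots,T_J$. We also have $n$ i.i.d. labeled samples, independent of any data used to set the thresholds. The *profile* of candidate $j$ is the distribution of its miscoverage across classes:
$$\mu_j=\sum_y p_y\,\delta_{m_{y,j}},\qquad m_{y,j}=\mathbb P\big(Y\notin\mathcal C_j(X)\mid Y=y\big).$$

**Metrics.** AvgSize is $\mathbb E|\mathcal C_j(X)|$, which can be evaluated without labels. For $\tau\in(0,1]$, let
$$\mathrm{Gap}(\mu)=\min_{s\in[0,1]}\Big\{s+\frac1\tau\int f_s\,d\mu\Big\},\qquad f_s(m)=(|m-\alpha|-s)_+ .\tag{1}$$
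This is the mean of the largest $\tau$-fraction of the deviations $|m-\alpha|$ (Rockafellar and Uryasev, 2000). For balanced classes, $\tau=1$ and $\tau=0.05$ give the population versions of the metrics AvgCovGap and TopCovGap of Dabah and Tirer. We write $G_j=\mathrm{Gap}(\mu_j)$.

**Templates.** Let $V$ consist of the sorted logits and the logit of the true label. We call its law $Q$ the *template*. The template determines the accuracy, the reliability diagram and the calibration temperature. At every temperature, it also determines the population thresholds and the AvgSize of LAC, APS and RAPS.

In all lower bounds, the candidates are rules of these three kinds with marginal miscoverage exactly $\alpha$. The probability that candidate $j$ misses the true label, given $(\mathbf z,Y)$, is then a function $a_j(V)\in[0,1]$ with mean $\alpha$. We call $Q$ *$\kappa$-nondegenerate* if every eigenvalue of the covariance matrix of $(a_1(V),\dots,a_J(V))$ is at least $\kappa>0$. Some condition is needed, because there is nothing to choose between identical candidates.

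**Regret.** Let $\mathcal P(Q)$ be the set of distributions of $(\mathbf z,Y)$ with balanced classes and template $Q$. Define
$$R_n(Q)=\inf_{\hat\jmath}\ \sup_{P\in\mathcal P(Q)}\ \mathbb E\big[G_{\hat\jmath}-\min_jG_j\big].$$
The infimum is over randomized procedures that know $Q$ and see $n$ samples of $(\mathbf z,Y)$.

### 3.2. The template does not determine the coverage curve

Nondegeneracy is compatible with perfect confidence calibration.

**Proposition 3.1.** *Consider randomized APS at distinct temperatures $T_1,\dots,T_J$. There is $\kappa>0$ such that, for every $C\ge2$, some $\kappa$-nondegenerate template is perfectly confidence-calibrated at $T=1$.*

A nondegenerate template leaves the shape of the gap curve free.

**Proposition 3.2.** *Let $C$ be even and let $Q$ be $\kappa$-nondegenerate. Every vector in $[0,\kappa/J]^J$ equals $(G_1,\dots,G_J)$ for some $P\in\mathcal P(Q)$.*

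Thus any temperature on the grid can be the unique best one, with accuracy, confidence calibration and set sizes unchanged. An analysis of the sorted logits alone cannot locate it.

### 3.3. The empirical gap can select the wrong temperature

The *plug-in rule* computes the empirical miscoverage of each class present in the sample. It evaluates (1) on the uniform distribution over these values and picks the minimizing candidate, breaking ties at random.

**Proposition 3.3.** *Fix $\alpha,\tau,J,\kappa$ and $\lambda>0$, and let $C\to\infty$ with $n/C\to\lambda$. For any $\kappa$-nondegenerate templates $Q_C$, there are distributions in $\mathcal P(Q_C)$ on which the expected regret of the plug-in rule has a positive lower limit.*

Sampling noise smooths the corner of $|m-\alpha|$. As a result, the plug-in rule underweights small deviations that are shared by many classes.

## 4. Theoretical Analysis

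Let $C\ge3$, $L=\ln C$ and $\lambda=n/C$. Our bounds are expressed through the rate function
$$\psi(x)=\begin{cases}\min\{1,\ \ln(eL/x)/L\},&0<x\le L,\\[2pt] 1/\sqrt{xL},&x\ge L.\end{cases}\tag{2}$$
We write $\psi$ for $\psi(\lambda)$.

### 4.1. The gap curve can be estimated with fewer labels than classes

Several misses in the same class carry information about the higher moments of a profile, even when most classes are absent. We therefore replace $f_s$ by a polynomial and estimate that polynomial without bias. Write $(M)_r=M(M-1)\cdots(M-r+1)$.

1. Draw $N\sim\mathrm{Poi}(n/2)$ and keep the first $N$ samples. If $N>n$, output zeros.
2. Split class $y$ into $\lceil Cp_y\rceil$ cells, sending each sample to a uniformly random cell of its class. Let $w_i$ be the probability of cell $i$, and let $\lambda_i=nw_i/2$. Let $M_{i,j}$ count the samples of cell $i$ that candidate $j$ misses.
3. Set $k_i=\lfloor1/(10\psi(\lambda_i))\rfloor$. For each $s\in\{0,1/C,\dots,1\}$, let $\sum_r c_rm^r$ be the approximation of $f_s$ of degree at most $k_i$ from Lemma A.2. Use the zero polynomial if $k_i=0$.
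4. Clip $Z_{i,j,s}=w_i\sum_r c_r(M_{i,j})_r/\lambda_i^r$ to the interval $[-A,\,A+3/C]$, where $A=\psi C^{-1/4}$. Call the result $\bar Z_{i,j,s}$.
5. Output $\hat G_j=\min_s\{s+\tau^{-1}\sum_i\bar Z_{i,j,s}\}$.

**Theorem 4.1.** *Let $C\ge3$, $1\le n\le C^2$ and $J\le\exp(C^{1/4})$. For any candidates and any distribution with known class frequencies,*
$$\max_j|\hat G_j-G_j|\le\varepsilon:=K\psi/\tau$$
*with probability at least $1-e^{-n/6}-e^{-C^{1/4}}$.*

This gives a distribution-free guarantee for the trade-off between size and coverage.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose the candidates' values of AvgSize are known. Given a budget $g$, select the candidate of least AvgSize among those with $\hat G_j\le g+\varepsilon$. With the same probability, its gap is at most $g+2\varepsilon$, and its AvgSize is at most that of every candidate with gap at most $g$. If no candidate passes, then none has gap at most $g$.*

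### 4.2. The rate is optimal for every nondegenerate template

We now state our main result.

**Theorem 4.3.** *For every $J\ge2$ and $\tau\in(0,1]$, there is $C_0$ such that the following holds. If $C\ge C_0$, $1\le n\le C^2$ and $Q$ is $\kappa$-nondegenerate, then*
$$c\,\frac{\kappa}{J}\,\psi\ \le\ R_n(Q)\ \le\ \frac K\tau\,\psi .$$

**Implications of the bounds.** For fixed $J,\tau,\kappa$ and $C\to\infty$, there are three main regimes.

| Number of labels | Order of the optimal regret |
|---|---|
| $n=C^{1-\gamma}$, with $\gamma\in(0,1)$ fixed | $\gamma$ |
| $n=\lambda C$, with $\lambda$ fixed | $\ln\ln C/\ln C$ |
| $C\ln C\le n\le C^2$ | $\sqrt{C/(n\ln C)}$ |

- The regret vanishes if and only if $n\ge C^{1-o(1)}$. For example, $n=C/\ln C$ suffices. At that sample size, Mondrian CP puts almost every class in every set.
- A small fixed regret $\epsilon$ costs $C^{1-\Theta(\epsilon)}$ labels, although only one parameter is tuned.
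- By Proposition 3.1, the lower bound applies to perfectly confidence-calibrated classifiers.

### 4.3. The exact worst-case regret of APS is a staircase

In the first regime, the worst-case constant can be found exactly. Define
$$\omega_k=\max\{\mathrm{Gap}(\mu)-\mathrm{Gap}(\nu)\},$$
where the maximum is over probability measures $\mu,\nu$ on $[0,1]$ with mean $\alpha$ and the same first $k$ moments.

**Theorem 4.4.** *Fix $\alpha$, $\tau$ and an integer $k\ge1$. Let the candidates be randomized APS at any $J\ge2$ fixed distinct temperatures. If $C\to\infty$ with $n/C^{1-1/k}\to\infty$ and $n/C^{1-1/(k+1)}\to0$, then*
$$\sup_QR_n(Q)\ \longrightarrow\ \Big(1-\frac1J\Big)\omega_k .$$
*The limit is the same if the procedure also knows the distribution of $\mathbf z$. For $\tau=1$ and $\alpha\le1/4$, we have $\omega_1=2\alpha(1-\alpha)$ and $\omega_2=2\alpha(1-\sqrt\alpha)^2$.*

Between two consecutive thresholds, additional labels do not change the limiting worst-case regret. The limit is also independent of how the temperatures are spaced. For AvgCovGap at $\alpha=0.1$, the first two values are $\omega_1=0.18$ and $\omega_2\approx0.094$. The classifiers that approach this worst case are specially constructed, whereas Theorem 4.3 covers every nondegenerate template.

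### 4.4. Other methods do not avoid the barrier

One might hope to do better by mixing temperatures, clustering classes or learning a new score. Including each label independently with probability $1-\alpha$ has zero gap, so some restriction on size is needed. It is enough to exclude sets that contain a constant fraction of all labels.

**Theorem 4.5.** *Fix $\alpha$, $k\ge1$ and $T_1\ne T_2$, and let $\tau=1$. For large even $C$, there is a family $\mathcal F_C$ of balanced distributions with the following properties.*

1. *Randomized APS at $T_1$ and at $T_2$ returns at most three labels.*
2. *Consider any method that maps $n=o(C^{1-1/(k+1)})$ labeled samples and the distribution of $\mathbf z$ to a set-valued rule, and let $G$ be the gap of that rule. If its expected AvgSize is $o(C)$ uniformly on $\mathcal F_C$, then*
$$\liminf_{C\to\infty}\ \sup_{P\in\mathcal F_C}\ \mathbb E\big[G-\min(G_1,G_2)\big]\ \ge\ c\,\alpha/k .$$

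## 5. Guidelines for Practitioners

Our results support tuning a dedicated temperature for CP, as Dabah and Tirer propose, with a change in how the coverage curve is obtained. When there are few labels per class, the curve should be estimated as in Section 4.1, and the temperature selected as in Corollary 4.2. The candidates may mix LAC, APS and RAPS with different hyperparameters, since Theorem 4.1 allows very large lists.

To retain the usual marginal guarantee, recompute the threshold at the selected temperature on fresh samples. The sets are nested in the threshold, so this changes the gap by at most $1/\tau$ times the change in marginal coverage.

These recommendations rest on theory for large $C$. We have not optimized the constants or run experiments, and we do not claim that the bound $\varepsilon$ is numerically small at $C=1000$.

## 6. Conclusion

We determined the label cost of tuning TS for class-conditional coverage. With known class frequencies, the trade-off curve can be learned from fewer labels than there are classes. With balanced classes and a fixed nondegenerate set of candidates, our rate is optimal for all $n\le C^2$. For APS, the worst-case regret has an exact staircase limit.

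The lower bounds are worst-case over how scores are distributed among classes. Structure that ties scores to class identities, such as classwise calibration, may reduce the cost. By Proposition 3.2, information of this kind is also needed to explain the shape of the coverage curves observed in trained networks.

## A. Proofs

We use three classical facts. For the first two, see DeVore and Lorentz (1993). The third follows from Lemma 1 of Cai and Low (2011) and Bernstein's theorem on approximating $|x|$.

- **(F1)** For every $k\ge1$, there is a nonnegative even trigonometric polynomial of degree at most $k$ with integral one on $[-\pi,\pi]$ and first absolute moment at most $K/k$. This is the Jackson kernel.
- **(F2)** A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{k|\eta|}$ at $\cos(\theta+\mathrm i\eta)$, for all real $\theta,\eta$.
- **(F3)** For every $k\ge1$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $k$ moments and $\int|x|\,d(\nu_1-\nu_0)\ge c_1/k$. Here $c_1>0$ is absolute.

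By (1), Gap takes values in $[0,1]$ and is concave in $\mu$. It is $1/\tau$-Lipschitz in Wasserstein-1 distance, and hence weakly continuous. If $\mu$ has mass at most $\tau$ away from $\alpha$, the minimum in (1) is attained at $s=0$, so
$$\mathrm{Gap}(\mu)=\tau^{-1}\int|m-\alpha|\,d\mu.\tag{3}$$

### A.1. Proofs for Section 3

**Proof of Proposition 3.1.** Let the sorted logits be $(d,0,-\infty,\dots,-\infty)$, with $d$ uniform on $[0,d_0]$. Let the true label have logit $d$ with probability $e^d/(1+e^d)$, and logit $0$ otherwise. This template is confidence-calibrated at $T=1$. Define $q_j$ by
$$(1-q_j)\,\mathbb E\frac{1+e^{d/T_j}}{1+e^d}=\alpha .$$
As $d_0\to0$, we have $(1-q_j)(1+e^{d_0/T_j})\to2\alpha<1$. So for small $d_0$, APS with threshold $q_j$ always includes the first label. It misses the second with probability $(1-q_j)(1+e^{d/T_j})$, and its miscoverage is $\alpha$.

Suppose a linear combination of the $a_j$ is almost surely constant. The constant is zero, because all $a_j$ vanish when the first label is correct. The functions $1,e^{d/T_1},\dots,e^{d/T_J}$ are linearly independent, so the combination is trivial. The covariance matrix is therefore nonsingular, and it does not depend on $C$. ∎

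The next lemma changes the class miscoverages while preserving the template. Let $\Sigma$ be the covariance matrix of $a(V)=(a_j(V))_j$, and put
$$h(V)=\Sigma^{-1}(a(V)-\alpha\mathbf 1),\qquad b_0=\kappa/J .$$

**Lemma A.1.** *Let $Q$ be $\kappa$-nondegenerate, and let $t_1,\dots,t_C\in[-b_0,b_0]^J$ sum to zero. Draw $Y$ uniformly. Given $Y=y$, draw $V$ with density $1+t_y\cdot h$ relative to $Q$. Give $y$ the true-label logit specified by $V$, and assign the remaining logits to the other labels uniformly at random. This distribution belongs to $\mathcal P(Q)$ and has $m_{y,j}=\alpha+t_{y,j}$.*

*Proof.* By Cauchy–Schwarz,
$$|t\cdot h(V)|\le\|t\|_\infty/b_0 .\tag{4}$$
Since $\mathbb E_Qh=0$, each $1+t_y\cdot h$ is a probability density. These densities average to one, so the template is $Q$. Finally, $\mathbb E_Q[ah^\top]=I$ gives the formula for $m_{y,j}$. ∎

**Proof of Proposition 3.2.** For the desired vector $g$, apply Lemma A.1 with $t_y=g$ on half of the classes and $t_y=-g$ on the others. Every class then deviates by exactly $g_j$ under candidate $j$. ∎

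**Proof of Proposition 3.3.** Write $\rho_x=\frac12(\delta_{\alpha-x}+\delta_{\alpha+x})$. For $0<t\le b_0$, put $w=\tau t/(2b_0)$. Apply Lemma A.1 with opposite vectors on pairs of classes, so that
$$\mu_1\to(1-w)\delta_\alpha+w\rho_{b_0},\qquad \mu_j\to\rho_t\quad(j\ge2).$$
Then $G_1\to t/2$ by (3), and $G_j\to t$ for $j\ge2$.

Let $N$ be $\mathrm{Poi}(\lambda)$ conditioned to be positive, and let $\mathsf K$ be the Markov kernel that sends $m$ to the law of $\mathrm{Bin}(N,m)/N$. The counts of any two classes are asymptotically independent Poisson variables. By Chebyshev's inequality, the fraction of classes with any given numbers of samples and misses converges in probability. So each plug-in value converges in probability to $\mathrm{Gap}(\mathsf K\mu)$, where $\mu$ is the limiting profile.

Suppose first that $\mathsf K\delta_\alpha(\{1\})\ge\tau$. The map $m\mapsto\mathbb E\,m^N$ is strictly convex, so each limiting profile has $\mathsf K\mu(\{1\})>\tau$. With probability tending to one, all plug-in values then equal $1-\alpha$. Tie-breaking errs with probability $1-1/J$.

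Otherwise, $g_0:=\mathrm{Gap}(\mathsf K\delta_\alpha)<1-\alpha$. The function $m\mapsto\mathbb E f_s(\mathrm{Bin}(N,m)/N)$ is a mixture of Bernstein polynomials of $f_s$. Its second derivative is at most $2\mathbb EN^2$, so
$$\mathrm{Gap}(\mathsf K\rho_t)\le g_0+t^2\,\mathbb EN^2/\tau .$$
For $s<1-\alpha$, this mixture is strictly convex, because $f_s$ is convex and not affine on $[0,1]$. For $s\ge1-\alpha$, the objective in (1) is at least $1-\alpha$. In both cases the objective for $\mathsf K\rho_{b_0}$ exceeds $g_0$, so $g_1:=\mathrm{Gap}(\mathsf K\rho_{b_0})>g_0$.

By concavity, the limiting plug-in value of candidate 1 is at least $g_0+w(g_1-g_0)$. Since $w$ is proportional to $t$, this exceeds $\mathrm{Gap}(\mathsf K\rho_t)$ for a small fixed $t$. The plug-in rule then rejects candidate 1 with probability tending to one, and its regret tends to $t/2$. ∎

### A.2. Proof of Theorem 4.1 and Corollary 4.2

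We begin with two auxiliary lemmas.

**Lemma A.2.** *For $s\in[0,1]$ and $k\ge1$, there is a polynomial $F$ of degree at most $k$ such that, for all $m\in[0,1]$ and $r\ge0$,*
$$0\le F(m)\le3,\qquad|F(m)-f_s(m)|\le K/k,\qquad m^{r/2}|F^{(r+1)}(m)|\le2(5k)^r .$$

*Proof.* The function $\theta\mapsto f_s(1+2\cos\theta)$ is even and $2$-Lipschitz, with values in $[0,3]$. Its convolution with the kernel in (F1) has the same properties and differs from it by at most $K/k$. The convolution can be written as $F(1+2\cos\theta)$ with $\deg F\le k$. For $1+2\cos\theta\in[0,2]$ we have $|\sin\theta|\ge\sqrt3/2$, so $|F'|\le2$ on $[0,2]$.

It remains to treat $r\ge1$ and $m>0$. Write $m=1+\cos\phi$ with $\sin\phi=\sqrt{m(2-m)}\ge\sqrt m$. Put $\theta_\pm=(\theta\pm\phi)/2$ and $S=\sinh^2(\eta/2)$. Then
$$|\cos(\theta+\mathrm i\eta)-\cos\phi|^2=4(\sin^2\theta_++S)(\sin^2\theta_-+S)\ge\tfrac12\eta^2\sin^2\phi,$$
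using $4S\ge\eta^2$ and $\sin\phi\le|\sin\theta_+|+|\sin\theta_-|$.

Consider the complex circle of radius $r\sin\phi/k$ around $m$. Each of its points is $1+\cos(\theta+\mathrm i\eta)$ with $|\eta|\le\sqrt2\,r/k$. By (F2), $|F'|\le2e^{\sqrt2r}$ on this circle. Cauchy's estimate gives
$$|F^{(r+1)}(m)|\le2\,r!\,e^{\sqrt2r}\Big(\frac{k}{r\sin\phi}\Big)^r\le2\Big(\frac{5k}{\sqrt m}\Big)^r.\qquad∎$$

**Lemma A.3.** *Let $F(m)=\sum_{r\le k}c_rm^r$, let $x>0$, and let $M\sim\mathrm{Poi}(xm)$. Then $\hat F=\sum_rc_r(M)_r/x^r$ satisfies*
$$\mathbb E\hat F=F(m),\qquad\mathrm{Var}\,\hat F=\sum_{r=1}^k\frac{m^r\,F^{(r)}(m)^2}{x^r\,r!}.$$

*Proof.* Use $\mathbb E(M)_r=(xm)^r$ and the identity $(M)_u(M)_v=\sum_r\frac{(u)_r(v)_r}{r!}(M)_{u+v-r}$. They give $\mathbb E\hat F^2=\sum_{r\ge0}m^rF^{(r)}(m)^2/(x^rr!)$, whose term $r=0$ is $F(m)^2$. ∎

**Proof of Theorem 4.1.** Extend the sample to an infinite i.i.d. sequence, and analyze the estimator that always uses its first $N$ terms. This changes the output with probability $\mathbb P(N>n)\le e^{-n/6}$.

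The splitting step, borrowed from Diakonikolas and Kane (2016), produces at most $2C$ cells, each with $w_i\le1/C$. Fix $j$ and $s$, and drop them from the notation. The counts $M_i\sim\mathrm{Poi}(\lambda_im_i)$ are independent, where $m_i$ is the miscoverage of the class containing cell $i$. The target is $\int f_s\,d\mu_j=\sum_iw_if_s(m_i)$.

By (2), $\psi(x)$ is nonincreasing and $x\psi(x)$ is nondecreasing. Since $\lambda_i\le\lambda$ and $1/C\le\lambda\le C$, we obtain
$$w_i\psi(\lambda_i)\le2\psi/C,\qquad\psi\ge(CL)^{-1/2}\ge C^{-3/4},\qquad\psi\ge1/n .\tag{5}$$

*One cell.* Suppose $k=k_i\ge1$, so that $1/k\le20\psi(\lambda_i)$. Lemmas A.2 and A.3 give
$$\mathrm{Var}\,Z_i\le\frac{w_i^2}{k^2}\,S_i,\qquad S_i=\sum_{r=1}^k\frac{(25k^2/\lambda_i)^r}{r!}.$$
If $\lambda_i\ge L$, then $k^2\le\lambda_iL/100$, so $S_i\le e^{L/4}$. If $\lambda_i<L$, then $k\ln(eL/\lambda_i)\le L/10$, and in particular $k\le L/10$. Hence
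$$S_i\le(L/\lambda_i)^k\,e^{25k^2/L}\le e^{L/10+L/4}.$$
In both cases $S_i\le\sqrt C$. Together with (5), this yields
$$|\mathbb EZ_i-w_if_s(m_i)|\le K\psi/C,\qquad\mathrm{Var}\,Z_i\le K\psi^2C^{-3/2},\qquad0\le\mathbb EZ_i\le3/C .$$
These bounds also hold when $k_i=0$, since then $Z_i=0$ and $f_s(m_i)\le1<10\psi(\lambda_i)$.

*Clipping.* Clipping does not increase the variance. It changes the mean by at most
$$\mathbb E\big(|Z_i-\mathbb EZ_i|-A\big)_+\le\mathrm{Var}(Z_i)/A\le K\psi/C .$$
So $\sum_i\bar Z_i$ has bias at most $K\psi$ and variance at most $K\psi^2C^{-1/2}$. By (5), $1/C\le A$, so each summand lies in an interval of length $5A$.

*Concentration.* For $x\ge1$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_i(\bar Z_i-\mathbb E\bar Z_i)\Big|>x\psi\Big)\le2\exp(-c\,x\,C^{1/4}).$$
Take $x$ to be a large absolute constant. A union bound over the $J(C+1)$ pairs $(j,s)$ then has total probability at most $e^{-C^{1/4}}$.

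Finally, the objective in (1) is $1/\tau$-Lipschitz in $s$. Restricting $s$ to the grid therefore costs at most $1/(\tau C)\le\psi/\tau$. ∎

**Proof of Corollary 4.2.** On the event of Theorem 4.1, every candidate with $G_j\le g$ passes, and every candidate that passes has $G_j\le g+2\varepsilon$. ∎

### A.3. Proof of Theorem 4.3

*Upper bound.* Select a minimizer of $\hat G_j$. By Theorem 4.1, its expected regret is at most $2\varepsilon+e^{-n/6}+e^{-C^{1/4}}$. By (5), this is at most $K\psi/\tau$.

*Two priors.* Put
$$u=\ln\frac{eL}{\min(\lambda,L)},\qquad k=\Big\lceil\frac{15L}{u}\Big\rceil,\qquad b=b_0\min\big\{1,\sqrt{L/\lambda}\big\}.$$
Then $u\ge1$, $k\le16L$ and $b/k\ge b_0\psi/16$.

For $\ell\in\{1,2\}$, let $\Pi_\ell$ be the law of a vector $t\in[-b,b]^J$ with independent coordinates. We take $t_\ell/b\sim\nu_0$ and $t_j/b\sim\nu_1$ for $j\ne\ell$, with $\nu_0,\nu_1$ from (F3). The two priors have the same mixed moments up to degree $k$.

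Form $H=\lfloor\tau C/2\rfloor$ disjoint pairs of classes. For each pair $i$, draw $t^i\sim\Pi_\ell$ independently, and give its two classes the vectors $t^i$ and $-t^i$. Give all other classes the zero vector. Lemma A.1 yields a distribution in $\mathcal P(Q)$, and (3) gives
$$G_j=\frac{2H}{\tau C}\,D_j,\qquad D_j=\frac1H\sum_{i=1}^H|t^i_j| .$$
For large $C$, the factor $2H/(\tau C)$ is at least $1/2$.

*Indistinguishability.* First take a $\mathrm{Poi}(2n)$ number of samples. The values of $V$ in the different classes form independent Poisson processes with intensities $2\lambda(1+t_y\cdot h)\,dQ$. Given these processes, the rest of the data has a law that does not depend on the $t_y$.

For one pair, let $\Lambda_t$ be the likelihood ratio relative to $t=0$. It is the product of $1\pm t\cdot h(V)$ over the pair's samples, so
$$\mathbb E_0[\Lambda_t\Lambda_{t'}]=\exp\big(4\lambda\,\mathbb E_Q[(t\cdot h)(t'\cdot h)]\big).$$
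The exponent is bilinear in $(t,t')$. By (4), its absolute value is at most $\xi=4\min(\lambda,L)$.

Expand the exponential and integrate both variables against $\Pi_1-\Pi_2$. The terms of degree at most $k$ vanish, leaving
$$\mathbb E_0\Big(\int\Lambda_t\,d(\Pi_1-\Pi_2)\Big)^2\le4\sum_{r>k}\frac{\xi^r}{r!}\le4\exp(-ku+\xi e^u)\le4e^{(4e-15)L}\le4C^{-4}.$$
The total variation distance is thus at most $C^{-2}$ for one pair, and at most $1/(2C)$ for all pairs together.

The distance for a fixed number of samples is nondecreasing in that number, and $\mathbb P(\mathrm{Poi}(2n)\ge n)\ge1/2$. So with exactly $n$ samples, the distance is at most $1/C$. For every procedure, there is therefore an $\ell\in\{1,2\}$ such that $\mathbb P(\hat\jmath\ne\ell)\ge1/3$ under prior $\ell$.

*Regret.* Under this prior, $\mathbb ED_j-\mathbb ED_\ell\ge c_1b/k$ for every $j\ne\ell$. Also $\mathbb E\max_j|D_j-\mathbb ED_j|\le b\sqrt{J/H}$. Hence
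$$\mathbb E[D_{\hat\jmath}-\min_jD_j]\ge\frac{c_1b}{3k}-2b\sqrt{J/H}\ge\frac{c_1b}{6k}$$
for $C\ge C_0(J,\tau)$, because $k\le16\ln C$. The Bayes regret, and hence $R_n(Q)$, is at least $c_1b_0\psi/192$. ∎

### A.4. Proof of Theorem 4.4

The first lemma shows that APS can miss a label at any prescribed subset of the temperatures.

**Lemma A.4.** *Fix distinct $T_1,\dots,T_J$ and an integer $B\ge1$. There are $d>0$, thresholds $q_j<1$, and finite lists of logits $\mathbf z^a$, indexed by $a\in\{0,1\}^J$, with the following properties.*

- *Each list starts with one entry $0$ and $B$ entries $-d$, and its other entries are smaller.*
- *Almost surely, randomized APS with $(T_j,q_j)$ returns exactly the first $B+1$ labels if $a_j=0$, and at most the first label if $a_j=1$.*

*Proof.* Put $\beta_j=1/T_j$ and $W_j(x)=\sum_{i=1}^Je^{-\beta_jx_i}$. At $x^*=(1,\dots,J)$, the Jacobian $(-\beta_je^{-\beta_ji})_{j,i}$ is a rescaled Vandermonde matrix, so it is nonsingular. By the inverse function theorem, for a small $\eta>0$ there are positive vectors $x^a$ with
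$$W_j(x^a)=W_j(x^*)\big(1+\eta(1-a_j)\big)\quad\text{for all }j .$$
Choose $d>0$ with $Be^{-\beta_jd}<\eta$ for all $j$. Complete $\mathbf z^a$ with $M$ copies of each of $-d-x^a_1,\dots,-d-x^a_J$.

The softmax denominator at $T_j$ depends on $a$ only through $a_j$. It equals
$$S_{j,a_j}=1+e^{-\beta_jd}\big(B+MW_j(x^a)\big).$$
As $M\to\infty$, $S_{j,0}/S_{j,1}\to1+\eta$. Fix $M$ so large that this ratio exceeds $1+Be^{-\beta_jd}$ for all $j$. Set $q_j=(1+Be^{-\beta_jd})/S_{j,0}$.

If $a_j=0$, the first $B+1$ labels have softmax mass exactly $q_j$. If $a_j=1$, the first label alone has mass $1/S_{j,1}>q_j$. ∎

For large $C$, we pad these lists with $-\infty$. The second lemma replaces the extremal profiles by finite lists.

**Lemma A.5.** *For every $\eta>0$, there are lists $u,v\in[0,1]^D$, for some $D$, whose uniform distributions have mean $\alpha$, have the same first $k$ moments, and satisfy $\mathrm{Gap}(u)-\mathrm{Gap}(v)\ge\omega_k-\eta$.*

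*Proof.* Let $\mu,\nu$ attain $\omega_k$. Choose distinct $x_1,\dots,x_k\in(0,1)$ with average $\alpha$. Mix each of $\mu,\nu$ with the uniform distribution on these points, giving the latter a small positive rational weight. The two mixtures have mean $\alpha$ and the same first $k$ moments.

In each mixture, replace $\mu$ or $\nu$ by a weakly close uniform distribution on a finite list. The map from $(x_1,\dots,x_k)$ to its first $k$ power sums has a nonsingular Jacobian. A small move of the $x_i$ therefore restores the first $k$ moments exactly.

All weights are now rational, so both measures are uniform on lists of a common length. Continuity of Gap completes the proof. ∎

**Upper bound.** Use the counts of Section 4.1, and apply Lemma A.3 to $F(m)=m^r$ for $r\le k$. Averaging over the classes gives unbiased estimates of the first $k$ moments of each profile. Their variances are $O(1/n+C^{k-1}/n^k)=o(1)$. For any fixed $\eta>0$, all errors are thus at most $\eta$ with probability $1-o(1)$, uniformly over the distribution.

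Let $\underline G_j$ be the least gap among measures with mean $\alpha$ whose first $k$ moments are within $\eta$ of the estimates for candidate $j$. Set it to zero if there is no such measure. Define $\omega_k(2\eta)$ like $\omega_k$, but allow the moments to differ by $2\eta$. Put $\omega=\omega_k(2\eta)+\eta$. On the event above,
$$\underline G_j\le G_j\le\underline G_j+\omega .$$

Select $j$ with probability $\sigma_j=(\theta-\underline G_j)_+/\omega$, where $\theta$ makes these numbers sum to one. Then $\sum_j\sigma_j\underline G_j=\theta-\omega\sum_j\sigma_j^2$, and $\underline G_\ell+\omega\sigma_\ell\ge\theta$ for every $\ell$. Consequently,
$$\sum_j\sigma_j(G_j-G_\ell)\le\sum_{j\ne\ell}\sigma_j(\underline G_j+\omega-\underline G_\ell)\le\omega\Big(1-\sum_j\sigma_j^2\Big)\le\omega\Big(1-\frac1J\Big).$$
By weak compactness and continuity, $\omega\to\omega_k$ as $\eta\to0$.

**Lower bound.** Take $u,v$ from Lemma A.5, and apply Lemma A.4 with $B=D^J$. Partition the classes into blocks of size $B$, with fewer than $B$ left over. Independently in each block, assign the indices $i\in[D]^J$ to the classes by a uniformly random bijection.

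Under hypothesis $\ell\in[J]$, generate a sample as follows.

1. Draw $Y$ uniformly, and let $i$ be its index.
2. Draw independent bits $a_1,\dots,a_J$. The bit $a_\ell$ has mean $v_{i_\ell}$, and $a_j$ has mean $u_{i_j}$ for $j\ne\ell$. Call this law $\theta_i$.
3. Use the logits $\mathbf z^a$. Give the value $-d$ to the classes in the block of $Y$, and assign the other values at random.

A leftover class draws its bits with mean $\alpha$ and shares the value $-d$ with $B-1$ random classes.

In every block, the laws $\theta_i$ average to $\mathrm{Bernoulli}(\alpha)^{\otimes J}$. Hence the template and the distribution of $\mathbf z$ depend on neither $\ell$ nor the bijections. Candidate $j$ misses the true label exactly when $a_j=1$, so its marginal miscoverage is $\alpha$. Moreover, $G_\ell\to\mathrm{Gap}(v)$, and $G_j\to\mathrm{Gap}(u)$ for $j\ne\ell$.

Condition on the block of each sample, whose law does not depend on $\ell$. Suppose a block receives at most $k$ samples. The probability of a given list of its labels and bit vectors is a constant times a sum, over distinct indices, of products of at most $k$ factors $\theta_i(a)$. Inclusion–exclusion over coinciding indices expresses this as a fixed polynomial in the sums
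$$\sum_{i\in[D]^J}\theta_i(a^1)\cdots\theta_i(a^r),\qquad r\le k .$$
Each such sum factorizes over $j$. Each factor is the sum of a polynomial of degree at most $k$ over the list $u$ or the list $v$. The two lists give the same value, so the probability does not depend on $\ell$.

Some block receives more than $k$ samples with probability at most $C(nB/C)^{k+1}=o(1)$. For a uniformly random $\ell$, every procedure therefore selects $\ell$ with probability at most $1/J+o(1)$. Its regret is at least $(1-1/J)(\omega_k-\eta)-o(1)$. Let $\eta\to0$.

**The values of $\omega_1$ and $\omega_2$.** Let $\tau=1$. With mean $\alpha$, the gap $\mathbb E|m-\alpha|$ ranges from $0$ to $2\alpha(1-\alpha)$, by convexity. This gives $\omega_1$.

Now also fix the variance $v\in[0,\alpha(1-\alpha)]$. On $[0,1]$,
$$|m-\alpha|\ge2(m-\alpha)^2+(2\alpha-1)(m-\alpha),$$
with equality on $\{0,\alpha,1\}$. The least gap is therefore $2v$.

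If $v\le\alpha^2$, the largest gap is $\sqrt v$. The difference $\sqrt v-2v$ increases on this range when $\alpha\le1/4$, so it suffices to consider $v\ge\alpha^2$. Put $x=\alpha+v/\alpha\in[2\alpha,1]$. Since $(\alpha-m)_+\le\alpha(1-m/x)^2$ for $m\ge0$, we get
$$\mathbb E|m-\alpha|=2\,\mathbb E(\alpha-m)_+\le2\alpha(1-\alpha/x),$$
with equality for the law on $\{0,x\}$. Subtracting $2v$ leaves $2\alpha(1+\alpha-x-\alpha/x)$. This is largest at $x=\sqrt\alpha$, where it equals $2\alpha(1-\sqrt\alpha)^2$. ∎

### A.5. Proof of Theorem 4.5

*The family.* Put $b=\alpha/2$ and split the classes into pairs. The two classes of a pair have opposite vectors $t\in[-b,b]^2$, with at most one nonzero coordinate. Draw $Y$ uniformly. A class with vector $t$ then draws a pattern $a$ as follows.

| Pattern $a$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| Probability | $1-3b$ | $b+t_1$ | $b+t_2$ | $b-t_1-t_2$ |

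For $a\ne11$, use Lemma A.4 with $J=B=2$. Give the value $-d$ to the pair of $Y$, and assign the other logits at random. For $a=11$, give logit $0$ to a uniformly random class outside the pair. Give all other classes a common finite logit, so low that the top softmax value exceeds $q_j$ at both temperatures.

Let $\mathcal F_C$ consist of these distributions. They share one template and one distribution of $\mathbf z$. APS at $T_j$ returns at most three labels. It covers a class with probability $1-\alpha+t_j$, so its marginal miscoverage is $\alpha$.

*Two priors.* Under prior $\ell\in\{1,2\}$, each pair independently takes one of three equally likely options:

- $t=0$;
- $t_\ell/b\sim\nu_0$, with the other coordinate zero;
- $t_{3-\ell}/b\sim\nu_1$, with the other coordinate zero.

Put $e_i=b\int|x|\,d\nu_i$ and $\bar e=(e_0+e_1)/2\le b$. Under prior $\ell$, we have $\mathbb EG_\ell=e_0/3$.

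The likelihood of at most $k$ samples from a pair is a polynomial of degree at most $k$ in $t$. It therefore has the same mean under both priors. Some pair receives more than $k$ samples with probability at most $C(2n/C)^{k+1}=o(1)$. So the two laws of the data are at total variation distance $o(1)$.

*An arbitrary rule.* Condition on the data and on the method's randomness. Consider a class $y$ whose pair was not sampled. Its vector $t$ still has the prior law. Let $\phi_{y,a}$ be the probability that the output rule includes $y$, given $Y=y$ and pattern $a$. This probability does not depend on $t$.

Dropping the index $y$, the coverage of this class minus $1-\alpha$ equals
$$\zeta+t_1(\phi_{01}-\phi_{11})+t_2(\phi_{10}-\phi_{11}),$$
where
$$\zeta=(1-3b)\phi_{00}+b(\phi_{01}+\phi_{10}+\phi_{11})-(1-2b)\le b(\phi_{01}+\phi_{10}+\phi_{11}-1).$$
For a symmetric variable $W$, we have $\mathbb E|\zeta+W|\ge\mathbb E|W|$. So the conditional mean absolute deviation of the class, averaged over the two priors, is at least
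$$\tfrac13\big(|\zeta|+\bar e\,(\phi_{01}+\phi_{10}-2\phi_{11})\big)\ge\tfrac13\big(|\zeta|+\bar e\,(1-|\zeta|/b-3\phi_{11})\big)\ge\frac{\bar e}3-b\,\phi_{11}.\tag{6}$$

Inputs with pattern $11$ contribute at least $b(1-2/C)\sum_y\phi_{y,11}$ to AvgSize. The size assumption therefore gives $\mathbb E[C^{-1}\sum_y\phi_{y,11}]=o(1)$.

All but at most $2n=o(C)$ classes lie in unsampled pairs. Average (6) over these classes and over the data. The deviations are bounded, so exchanging one law of the data for the other costs $o(1)$. It follows that $\mathbb EG$, averaged over the two priors, is at least $\bar e/3-o(1)$.

Under at least one prior, the expected excess over $\min(G_1,G_2)$ is therefore at least
$$\frac{e_1-e_0}{6}-o(1)\ \ge\ \frac{c_1\alpha}{12k}-o(1).\qquad∎$$
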